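\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\maj}{\mathrm{Maj}}

\title{A Short Proof of Efficient PAC Learning from the Crowd\\ with Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng and Shen (2022) showed that every efficiently PAC learnable class of threshold functions can be learned from a partly adversarial crowd with logarithmically many labels and, for small target error, a constant comparison overhead. We give a short, self-contained proof of their theorem, with slightly better bounds. Earlier proofs turn the output of a noisy filter into samples from the distributions required by Schapire's boosting theorem. We show that this step is unnecessary: it suffices to train three times on whatever the filter keeps. The error bound then follows from one weighted inequality, and the cost of filtering from one random walk.
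\end{abstract}

\section{Introduction}

Annotations bought from a crowd are unreliable. Repeating each question and taking the majority repairs them, but the number of repetitions grows with the size of the data set. Awasthi, Blum, Haghtalab and Mansour \cite{ABHM17} showed that a learner can avoid this growth. The \emph{overhead} of their algorithm, meaning its number of queries divided by the sample size of noise-free PAC learning, is constant once the target error is small.

Zeng and Shen \cite{ZS22} allowed the learner also to ask which of two instances is more positive. They obtained three guarantees at once: 1) error at most $\epsilon$ in polynomial time; 2) a labeling overhead that vanishes with $\epsilon$; and 3) a constant comparison overhead for small $\epsilon$. Their proof treats three different phases separately, and relies on a boosting theorem and on several estimates from \cite{ABHM17}. The purpose of this paper is to reach the same guarantees with much less work.

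\subsection{Main results: one loop, run three times}

\begin{theorem}[Theorem~\ref{thm:main}, informal]
Suppose that the perfect workers form a majority by a constant margin. At any fixed confidence, an efficiently PAC learnable class of threshold functions of VC dimension $d$ can be efficiently learned from the crowd with $O(\log\frac d\epsilon)$ labels and comparison overhead $O(1+\sqrt\epsilon\log\frac d\epsilon)$.
\end{theorem}

The comparison overhead in \cite{ZS22} has $\log^2\frac d\epsilon$ in place of $\log\frac d\epsilon$. This gain comes from a known search routine \cite{FRPU94}. Our contribution is the simpler algorithm and proof. The only outside facts we use are Hoeffding's lemma, Ville's inequality and the Chernoff bound, all stated in Appendix~\ref{app:useful}.

\subsection{Overview of techniques}

As in \cite{ABHM17,ZS22}, we return the majority of three classifiers, each trained to error $\gamma\approx\sqrt\epsilon$ on a sample small enough to be labeled reliably. We detect mistakes with a variant of the sequential test of \cite{ABHM17}, applied to comparisons against two support instances as in \cite{ZS22}. Two changes shorten the proof.

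\medskip\noindent{\bfseries 1) Training directly on the filtered sample.}
We keep an instance if a coin of bias $\gamma$ lands heads or if the crowd rejects the prediction of an earlier classifier, and we stop when the sample is full. If $w(x)$ is the probability of keeping $x$, the sample is exactly i.i.d.\ with density proportional to $w$. We never need to know $w$. Its mean is $O(\gamma)$, so the learner's guarantee says that the integral of $w$ over the new classifier's mistakes is $O(\gamma^2)$. Since $w\ge\gamma$ everywhere, these mistakes have mass $O(\gamma)$. Since $w=\Omega(1)$ on earlier mistakes, the repeated ones have mass $O(\gamma^2)$. The majority errs only on repeated mistakes.

This argument replaces the boosting theorem, the deliberate corruption of the first classifier, the two-sided estimates on the sizes of the filtered sets, the rebalancing of those sets, and the super-sampling lemma.

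\medskip\noindent{\bfseries 2) Counting all tests together.}
We do not estimate how long an individual test runs. The stopping rule caps the number of correct answers minus the number of incorrect ones, summed over all tests. This difference is a random walk with positive drift, so it cannot stay below the cap for long. No case analysis over types of instances is needed.

\section{Related Works}

Three lines of work are relevant.

\medskip\noindent{\bfseries Learning from the crowd.}
The model, the accuracy level $\sqrt\epsilon$, and the idea of ending a test as soon as the running majority agrees with the classifier are due to \cite{ABHM17}. Support instances were introduced in \cite{ZS22}. The sequel \cite{ZS23} handles an adversarial majority with a trusted oracle, and notes that merge sort would improve the dependence on the confidence parameter. All three papers simulate Schapire's distributions, and we know of no earlier proof that avoids doing so.

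\medskip\noindent{\bfseries Majority votes.}
Boosting with three classifiers is due to Schapire \cite{Sch90}, and training on rejection-sampled data is the filtering method of \cite{Sch90,Fre95}. We bound the error of a majority through the overlaps of its members' error regions, as do Simon \cite{Sim15} and later work on optimal PAC learning \cite{Han16,AHLZ24}; see also \cite{RZ26}. Those learners use unfiltered samples, and need about $d/\epsilon$ correct labels where we use about $d/\sqrt\epsilon$.

\medskip\noindent{\bfseries Learning with comparisons.}
Labeling a sample by sorting it and searching for the sign change is a standard device \cite{XZS17,ZS22}. We implement it with the backtracking search of Feige, Raghavan, Peleg and Upfal \cite{FRPU94}, and include a proof for completeness.

\section{Preliminaries}

The setting is that of \cite{ZS22}. Let $\D$ be a distribution on an instance space $\X$, and let $\HH$ be a class of functions $x\mapsto\mathrm{sign}(f(x))\in\{-1,1\}$ with VC dimension $d\ge1$. The target is $h^*=\mathrm{sign}(f^*)\in\HH$, and $\err_\D(h):=\D(\{h\ne h^*\})$. Logarithms are natural unless marked otherwise.

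A label query asks for $h^*(x)$, and a comparison query asks for $\mathrm{sign}(f^*(x)-f^*(x'))$. Write $x\preceq x'$ if $f^*(x)\le f^*(x')$; ties are allowed. Under either convention for $\mathrm{sign}(0)$, the target is nondecreasing along $\preceq$, and one comparison query, with its arguments in the appropriate order, asks whether $x\preceq x'$.

\medskip\noindent{\bfseries Standard PAC learning.}
For an absolute constant $K>1$, let
\begin{equation}\label{eq:m}
m_{\epsilon,\delta}:=\Big\lceil\frac K\epsilon\Big(d\log\frac1\epsilon+\log\frac1\delta\Big)\Big\rceil .
\end{equation}

\begin{assumption}\label{as:pac}
There is an efficient algorithm $\A_\HH$ with the following property for every distribution on $\X$ and all $\epsilon,\delta\in(0,1)$. Given $m_{\epsilon,\delta}$ i.i.d.\ instances labeled by $h^*$, it outputs, with probability at least $1-\delta$, a classifier of error at most $\epsilon$ under that distribution.
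\end{assumption}

We use $\A_\HH$ as a black box. Its output need not belong to $\HH$ or fit the sample.

\medskip\noindent{\bfseries Crowdsourced PAC learning.}
The learner draws unlabeled instances from $\D$ and puts $m_L$ label queries and $m_C$ comparison queries about them to the crowd. Its overheads are $\Lambda_L:=m_L/m_{\epsilon,\delta}$ and $\Lambda_C:=m_C/m_{\epsilon,\delta}$. We write $\tilde O(g)$ for $O(g\cdot\mathrm{polylog}\,g)$, and $O_\delta$ when $\delta$ is held fixed.

\medskip\noindent{\bfseries Crowd model.}
As in \cite{ABHM17,ZS22}, a worker is a function from questions to answers, and each query goes to an independently drawn worker. For known $\alpha,\beta\in(0,\frac12]$, at least a $\frac12+\alpha$ fraction of the workers always label correctly, and at least a $\frac12+\beta$ fraction always compare correctly. The other workers are arbitrary functions.

We use only the following consequence. Given the past, the law of an answer depends only on the question, and the answer is correct with probability at least $\frac12+\alpha$ for a label and $\frac12+\beta$ for a comparison. The reliable workers of \cite[Appendix A]{ZS22} are therefore covered too.

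\subsection{Labeling by sorting and its limitation}\label{sec:label}

The routine \textsc{Compare-and-Label}$(S,\eta)$ sorts a list $S$ by binary insertion, and then finds its first positive instance by binary search. Every search uses the noise-tolerant method of Appendix~\ref{app:label}.

\begin{proposition}\label{prop:label}
On a list of $n$ instances, \textsc{Compare-and-Label}$(S,\eta)$ asks for $O(\alpha^{-2}\log\frac{2n}\eta)$ labels and $O(\beta^{-2}n\log\frac{2n}\eta)$ comparisons. With probability at least $1-\eta$, the order and all the labels it returns are correct.
\end{proposition}

On $m_{\epsilon,\delta}$ instances this routine has logarithmic comparison overhead. We will run it on only $O(\sqrt\epsilon\,m_{\epsilon,\delta})$ instances.

\section{Main Algorithm and Performance Guarantee}\label{sec:main}

Algorithm~\ref{alg:main} has three phases with the same body. Its first sample also supplies the \emph{support instances}: the last negative instance $x^-$ and the first positive instance $x^+$ in sorted order. To a prediction $y$ at an instance $x$ we attach the \emph{claim}
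\[
C(x,y):\qquad x^+\preceq x\ \text{ if } y=1,\qquad\quad x\preceq x^-\ \text{ if } y=-1 .
\]
The crowd checks a claim as follows.
\begin{quote}
\textsc{Test}$(x,y)$: Ask one worker after another whether $C(x,y)$ holds. \emph{Accept} as soon as ``yes'' leads by $1$, and \emph{reject} as soon as ``no'' leads by $k$.
\end{quote}
If the required support instance does not exist, the claim counts as false and the test rejects without a query. A test ends almost surely, because any $k$ consecutive correct answers end it.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Target error $\epsilon$, confidence $\delta$, learner $\A_\HH$.
\STATE $\gamma\gets\sqrt{\beta\epsilon/18}$, \ $\eta\gets\delta/12$, \ $n\gets m_{\gamma,\eta}$, \ $k\gets\lceil\frac1{2\beta}\log\frac1\gamma\rceil$.
\FOR{phase $i=1,2,3$}
\STATE $S_i\gets$ the empty list.
\WHILE{$|S_i|<n$}
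\STATE Draw $x\sim\D$, and toss a coin that lands heads with probability $\gamma$.
\STATE Run \textsc{Test}$(x,h_j(x))$ for each $j<i$.
\STATE Append $x$ to $S_i$ if the coin landed heads or some test rejected.
\ENDWHILE
\STATE Label $S_i$ by \textsc{Compare-and-Label}$(S_i,\eta)$. If $i=1$, record $x^-$ and $x^+$.
\STATE $h_i\gets$ the output of $\A_\HH$ with parameters $(\gamma,\eta)$ on the labeled list $S_i$, in the order drawn.
\ENDFOR
\STATE {\bfseries return} $\hat h\gets\maj(h_1,h_2,h_3)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main results]\label{thm:main}
Suppose that Assumption~\ref{as:pac} holds and that $\beta\ge c_0$ for an absolute constant $c_0>0$. Let $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} draws $O(m_{\epsilon,\delta})$ instances, runs in time $\mathrm{poly}(d,\frac1\epsilon,\frac1\alpha,\log\frac1\delta)$, and returns $\hat h$ with $\err_\D(\hat h)\le\epsilon$, using
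\begin{equation}\label{eq:bounds}
m_L=O\Big(\frac1{\alpha^2}\log\frac d{\epsilon\delta}\Big)
\qquad\text{and}\qquad
m_C=O\Big(m_{\epsilon,\delta}\Big(1+\sqrt\epsilon\log\frac d{\epsilon\delta}\Big)\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:source}
\begin{aligned}
m_L&=\frac1{\alpha^2}\cdot O\Big(\log\frac{d+1/\delta}\epsilon\Big),
&\qquad m_C&=\tilde O\Big(\frac{d+(1/\delta)^{1/1000}}\epsilon\Big),\\
\Lambda_L&=\frac1{\alpha^2}\cdot\frac\epsilon d\cdot O_\delta\Big(\log\frac d\epsilon\Big),
&\Lambda_C&=O_\delta\Big(\sqrt\epsilon\log\frac d\epsilon+1\Big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
Each bound in \eqref{eq:source} matches or improves its counterpart in the main theorem of \cite{ZS22} (Theorem~7 of the arXiv version), with Algorithm~\ref{alg:main} in place of their algorithm. The remaining range $\epsilon>\frac12$ needs no queries, since random guessing has error $\frac12$; the classifier returned in \cite{ZS22} is randomized as well.
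\end{remark}

\begin{remark}
The running time in \cite{ZS22} suppresses $\alpha$ and $\delta$. The labeling overhead there, $\alpha^{-2}\frac\epsilon d\,\tilde O(\log\frac d\epsilon)$, carries no subscript $\delta$, but it too must be read with $\delta$ fixed. Indeed, let $\epsilon<\frac12$, let $\D$ be concentrated on one instance whose label may be either value, and let a quarter of the workers always lie. Comparisons reveal nothing. Flipping the true label changes the probability of a run with at most $m_L$ labels by a factor of at most $3^{m_L}$, so every learner has $\delta\ge3^{-m_L}(1-\delta)$. As $\delta\to0$ this forces $\Lambda_L=\Omega(\epsilon)$, however large $d$ is.
\end{remark}

We now state the steps of the analysis. Their proofs are in Appendix~\ref{app:main}.

\subsection{Analysis of the filter}

If $S_1$ is labeled correctly, a true claim $C(x,y)$ implies $h^*(x)=y$. The converse fails only on the \emph{gap} between the support instances,
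\[
G:=\{x: C(x,h^*(x))\text{ is false}\}.
\]

\begin{lemma}\label{lem:gap}
Outside an event of probability at most $2\eta$, if $S_1$ is sorted and labeled correctly then $\D(G)\le2\gamma$.
\end{lemma}

Let $E_i:=\{h_i\ne h^*\}$ be the mistakes of $h_i$, and let $F_i:=\bigcup_{j<i}E_j$ be the earlier mistakes. Given everything before phase $i$, let $w_i(x)$ be the probability that this phase keeps a drawn instance $x$.

\begin{lemma}\label{lem:weights}
If $S_1$ is labeled correctly, then in every phase
\[
\text{\rm(a) } w_i\ge\gamma\text{ everywhere};\qquad
\text{\rm(b) } w_i\ge\beta\text{ on }F_i;\qquad
\text{\rm(c) } w_i\le3\gamma\text{ outside }G\cup F_i .
\]
\end{lemma}

\subsection{Analysis of the error rate}

Part (c) shows that few instances are kept, provided that the earlier classifiers are accurate. Part (a) then shows that $h_i$ is accurate too, and part (b) that it rarely repeats a mistake.

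\begin{proposition}\label{prop:error}
With probability at least $1-8\eta$, we have $\err_\D(\hat h)\le\epsilon$.
\end{proposition}

\subsection{Analysis of the comparison cost}

An accepting test ends with a lead of $1$. A rejecting test ends with a lead of at most $k$, and its instance fills one of the $n$ places in the sample. These two facts control the total cost.

\begin{proposition}\label{prop:cost}
With probability at least $1-4\eta$, each phase draws at most $M:=\lceil2n/\gamma\rceil$ instances, and all tests together ask for at most $\frac3\beta(M+nk)+\frac1{2\beta^2}\log\frac1\eta$ comparisons.
\end{proposition}

Theorem~\ref{thm:main} follows by substituting the parameters into Propositions~\ref{prop:label}, \ref{prop:error} and~\ref{prop:cost}; see Appendix~\ref{app:thm}.

\section{Conclusion}

The guarantees of \cite{ZS22} can be obtained without simulating any prescribed distribution. A distribution-free learner can be trained on the filter's own output, and three pointwise bounds on the filter are enough to analyze it. We do not know whether the term $\sqrt\epsilon\log\frac d\epsilon$ can be removed while the learner remains a black box.

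\appendix

\section{Omitted Proof from Section~\ref{sec:label}}\label{app:label}

All the noise in the crowd's answers, here and below, is handled by one bound on a biased walk, Lemma~\ref{lem:walk}.

\begin{lemma}[Noisy binary search, after \cite{FRPU94}]\label{lem:search}
Let $s\ge1$, and let $\theta\in\{1,\dots,s+1\}$ be unknown. Suppose that for $u\in\{1,\dots,s\}$ we may ask whether $\theta\le u$, and that each answer is correct with probability at least $\frac12+\lambda$ given the past. Then $O(\lambda^{-2}\log\frac{s+1}\eta)$ queries find $\theta$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
We may ask about any real $u$: the question is the same as for $\lfloor u\rfloor$, and its answer is known when $u<1$ or $u\ge s+1$. Let $L=\lceil\log_2(s+1)\rceil$. Repeatedly halving $(0,2^L]$ gives an infinite binary tree of intervals. Starting at the root, walk on this tree for $T=\lceil4L+8\log\frac1\eta\rceil$ steps.

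At the node $(a,b]$, ask about $a$, $b$ and the midpoint, settling each unknown answer by a majority of $r=\lceil2/\lambda^2\rceil$ queries. If the results say that $\theta\notin(a,b]$, move to the parent; this never happens at the root. Otherwise move to the half said to contain $\theta$. Call the step \emph{good} if all three results are correct. By Lemma~\ref{lem:walk} with $c=\lambda r$, a majority fails with probability at most $e^{-4}$. So each step is good with probability at least $\frac34$ given the past.

The nodes containing $\theta$ form a ray from the root. Give its edges value $1$ and all other edges value $-1$, and let the score of a node be the total value of its path from the root. A good step raises the score by $1$, and any other step lowers it by at most $1$. By Lemma~\ref{lem:walk} with advantage $\frac14$ and $c=2\log\frac1\eta$, the final score exceeds $T/4-c\ge L$ with probability at least $1-\eta$. The final node $(a,b]$ then lies inside the ray's node of depth $L$, which is $(\theta-1,\theta]$. Hence $\min\{\lceil b\rceil,s+1\}=\theta$. At most $3rT$ queries were made.
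\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:label}]
To insert $x$ into a sorted list $x_1\preceq\dots\preceq x_s$, let $\theta$ be the least $u$ with $x\preceq x_u$, or $s+1$ if there is none. Then ``$\theta\le u$?'' is the comparison query ``$x\preceq x_u$?''. To label the full sorted list, let $\theta$ be the position of its first positive instance, or $n+1$ if there is none. Then ``$\theta\le u$?'' is the label query on $x_u$. Apply Lemma~\ref{lem:search} to these $n$ searches with failure probability $\eta/n$ each.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:main}

The choice of parameters gives $\gamma\le\frac16$ and $\gamma n\ge\log\frac1\eta$.

\subsection{Analysis of the filter}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Phase 1 runs no tests, so $S_1$ is i.i.d.\ from $\D$. Let $P=\{h^*=1\}$. We show that $\D(G\cap P)\le\gamma$ except with probability $\eta$; the negative side is symmetric. We may assume that $\D(P)>\gamma$. Let $\tau$ be the least real number with $\D(P\cap\{f^*\le\tau\})\ge\gamma$. The list $S_1$ misses this set with probability at most $e^{-\gamma n}\le\eta$. Otherwise $f^*(x^+)\le\tau$, so $G\cap P\subseteq P\cap\{f^*<\tau\}$. The last set has mass at most $\gamma$ by the minimality of $\tau$.
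\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The coin gives (a).

If $x\in E_j$ with $j<i$, then $C(x,h_j(x))$ is false. Its test accepts only if the incorrect answers at some time lead by $1$. By Lemma~\ref{lem:walk} this has probability at most $e^{-2\beta}\le1-\beta$, which gives (b).

If $x\notin G\cup F_i$, then every claim tested at $x$ is true. Such a test rejects only if the incorrect answers at some time lead by $k$. By Lemma~\ref{lem:walk} this has probability at most $e^{-2\beta k}\le\gamma$. A union bound over the coin and at most two tests gives (c).
\end{proof}

\subsection{Analysis of the error rate}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $p_i:=\int w_i\,d\D\ge\gamma$. Given everything before phase $i$, the iterations of its loop are i.i.d. Hence $S_i$ consists of $n$ independent draws from the distribution with density $w_i/p_i$ with respect to $\D$. By Assumption~\ref{as:pac}, if $\A_\HH$ is given $S_i$ with its true labels, its output has error at most $\gamma$ under this distribution, except with probability $\eta$. By Proposition~\ref{prop:label}, it is given the true labels, except with probability $\eta$.

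Take a union bound over the three phases and Lemma~\ref{lem:gap}. With probability at least $1-8\eta$, all three lists are sorted and labeled correctly, $\D(G)\le2\gamma$, and
\begin{equation}\label{eq:key}
\int_{E_i}w_i\,d\D\le\gamma\,p_i\qquad(i=1,2,3).
\end{equation}
Inserting parts (a) and (b) of Lemma~\ref{lem:weights} into \eqref{eq:key} gives, respectively,
\[
\D(E_i)\le p_i\qquad\text{and}\qquad\D(E_i\cap F_i)\le\gamma p_i/\beta .
\]
Part (c) and the first of these inequalities give
\[
p_i\le3\gamma+\D(G)+\D(F_i)\le5\gamma+\sum_{j<i}p_j .
\]
Since $p_1=\gamma$, we get $p_2\le6\gamma$ and $p_3\le12\gamma$. The majority errs only where two of the classifiers err, so
\[
\err_\D(\hat h)\le\D(E_2\cap F_2)+\D(E_3\cap F_3)\le18\gamma^2/\beta=\epsilon. \qedhere
\]
\end{proof}

\subsection{Analysis of the comparison cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
A phase draws more than $M$ instances only if its first $M$ coins give fewer than $n$ heads. As $\gamma M\ge2n$, the Chernoff bound limits this probability to $e^{-n/4}\le\eta$.

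List the $Q$ answers received by all the tests in the order they arrive, and extend the list by infinitely many correct answers. Let $W_t$ be the number of correct answers minus the number of incorrect ones among the first $t$. By Lemma~\ref{lem:walk}, except with probability $\eta$,
\[
W_t>\beta t-\frac1{2\beta}\log\frac1\eta\qquad\text{for all } t .
\]

Suppose that none of these four failures occurs. Phase 2 runs one test per instance and phase 3 runs two, so there are at most $3M$ tests. At most $3n$ of them reject, because a rejection causes the instance to be kept. Whether its claim is true or false, an accepting test adds at most $1$ to $W_Q$, and a rejecting test adds at most $k$. Therefore
\[
\beta Q-\frac1{2\beta}\log\frac1\eta<W_Q\le3M+3nk. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
The conclusions of Propositions~\ref{prop:error} and~\ref{prop:cost} hold together with probability at least $1-12\eta=1-\delta$. The first is the error bound.

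Since $\beta\ge c_0$, $\epsilon\le\frac12$ and $d\ge1$, we have $\gamma=\Theta(\sqrt\epsilon)$ and $k=O(1/\gamma)$, and \eqref{eq:m} gives
\[
n=O(\sqrt\epsilon\,m_{\epsilon,\delta}),\qquad
M+nk+\log\frac1\eta=O(m_{\epsilon,\delta}),\qquad
\log\frac{2n}\eta=O\Big(\log\frac d{\epsilon\delta}\Big).
\]
So the algorithm draws $O(m_{\epsilon,\delta})$ instances, and its tests ask for $O(m_{\epsilon,\delta})$ comparisons and no labels. Adding the three calls to \textsc{Compare-and-Label} yields \eqref{eq:bounds} by Proposition~\ref{prop:label}. The computation consists of three calls to $\A_\HH$, at most $3M$ evaluations of its outputs, and bookkeeping polynomial in the number of draws and queries. This gives the running time.

It remains to deduce \eqref{eq:source}. The bound on $m_L$ follows from $d/\delta\le(d+1/\delta)^2$. For $B=(d+(1/\delta)^{1/1000})/\epsilon$ we have $\log\frac d{\epsilon\delta}=O(\log B)$ and $m_{\epsilon,\delta}=O(B\log B)$, so $m_C=O(B\log^2B)$. Dividing \eqref{eq:bounds} by $m_{\epsilon,\delta}\ge(d/\epsilon)\log2$ gives the two overheads.
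\end{proof}

\section{Useful Lemmas}\label{app:useful}

We use three textbook facts.
\begin{itemize}
\item \emph{Chernoff bound.} A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
\item \emph{Hoeffding's lemma.} If $|\xi|\le1$, then $\mathbb E\,e^{s\xi}\le e^{s\mathbb E\xi+s^2/2}$ for every real $s$.
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever takes a value of at least $u>0$ with probability at most $1/u$.
\end{itemize}
The following consequence is standard; see \cite{HRMS20} for its history.

\begin{lemma}[Biased walk]\label{lem:walk}
Let $\xi_1,\xi_2,\ldots\in\{-1,1\}$ be random variables, each equal to $1$ with probability at least $\frac12+\lambda$ given the previous ones, where the advantage $\lambda$ is positive. Let $W_t=\xi_1+\dots+\xi_t$. Then for every $c>0$,
\[
\Pr\big(W_t\le\lambda t-c\text{ for some }t\big)\le e^{-2\lambda c}.
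\]
\end{lemma}

\begin{proof}
The conditional mean of $\xi_t$ is at least $2\lambda$. By Hoeffding's lemma, the conditional mean of $e^{-2\lambda\xi_t}$ is at most $e^{-2\lambda^2}$. Hence $e^{2\lambda(\lambda t-W_t)}$ is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality with $u=e^{2\lambda c}$.
\end{proof}

\end{document}
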